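# An elementary proof of the characterization of universal Bayes consistency in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Kontorovich, Sabato and Weiss proved that the 1-nearest-neighbor algorithm OptiNet is universally strongly Bayes consistent in every essentially separable metric space, and that in any other metric space no learner is even weakly universally consistent. We give short, self-contained proofs of both statements. For the first, we bound the size and the training error of a net classifier by averages of i.i.d. indicators and apply the law of large numbers. For the second, we replace the Gitik–Shelah theorem, Ulam's dichotomy and the partition theorem for normal measures by direct arguments whose deepest ingredient is Fubini's theorem. The proof also shows that noiseless distributions suffice for the impossibility result.

## 1. Introduction

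The $k$-nearest-neighbor rule is Bayes consistent under every distribution on a Euclidean space [14], but it can fail in infinite dimension [2]. This raises the question of which metric spaces admit any *universally Bayes-consistent* (UBC) learner. Hanneke, Kontorovich, Sabato and Weiss [7] answered it. These are exactly the *essentially separable* (ES) spaces, and a single algorithm, OptiNet, succeeds in all of them. Their proof combines a lengthy approximation and concentration argument with substantial results on measurable cardinals. This paper shows that neither is needed.

**Main results.** We reprove both halves of the characterization in full.

(i) OptiNet is strongly Bayes consistent on every separable metric probability space, for countably many labels and every generalization bound allowed in [7] (Theorem 3.2). The compression bound already controls the true error, so it is enough to study the *training* error at one fixed scale. That is a counting problem. It requires no regression functions, Lipschitz approximation, population majority votes or missing-mass estimates.

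(ii) In a non-ES space, every learner, randomized or not, fails on some binary distribution with Bayes risk zero (Theorem 4.1). The proof is one chain of three implications, applied to a measure defined on all subsets of a discrete subspace. A consistent learner makes $L^1$ separable. Separability produces an atom. An atom produces two distributions that the learner cannot both learn.

We use only textbook facts: the strong law of large numbers, the Borel–Cantelli lemma, Chernoff's bound, Fubini's theorem, regularity of Borel measures, the usual forms of the axiom of choice, and $\kappa\cdot\kappa=\kappa$ for infinite cardinals.

**Related work.** The analysis of OptiNet in [7] extends that of [9], and Tsir Cohen and Kontorovich [15] follow the same plan for metric losses. Györfi and Weiss [6] obtained a much shorter proof for a different rule, Proto-NN, with finitely many labels. They pass through $L^1$ regression and use the Lipschitz approximation lemma of [7] and the Cover–Hart lemma. For necessity they rely on [7]. Our proof keeps the original algorithm and its compression argument, which goes back to [10, 5]. The regularity argument in Lemma 3.4 is the familiar one behind Lusin's theorem, and it also underlies [7, Lemma A.1].

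The impossibility proof in [7] has two cases, separated by Ulam's dichotomy [16]. The atomless case invokes the Gitik–Shelah theorem [4]. The two-valued case invokes normal measures and Rowbottom's theorem [8, Theorems 10.20 and 10.22]. Pestov's related result on $k$-NN [12] likewise uses the Gitik–Shelah theorem and a Ramsey property.

In effect, both papers use a learner to bound the density of $L^1$ by the cardinality of the space. Lemma 4.4 improves the bound to countable, so only the separable case of the Gitik–Shelah theorem is needed. That case is Lemma 4.5. Its statement is due to Gitik and Shelah, and we prove it directly. The idea of taking measurable versions of many almost everywhere different functions comes from the proof of the full theorem in [3, §543]. Our use of Fubini's theorem is modeled on a theorem of Kunen presented there.

The idea of finishing with two indistinguishable measures is from [7]. We construct them with two standard devices: integrating out one variable at a time, as in the ultrafilter proof of Ramsey's theorem, and the diagonal argument showing that a uniform ultrafilter on $\kappa$ is not generated by $\kappa$ sets.

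**Paper outline.** Section 2 fixes notation. Sections 3 and 4 prove sufficiency and necessity, and Section 5 discusses the proofs. The appendices prove two routine lemmas.

## 2. Definitions and Notation

Let $(\mathcal X,\rho)$ be a metric space with its Borel $\sigma$-algebra, and let $\mathcal Y$ be a countable label set. Let $\bar\mu$ be a distribution on $\mathcal X\times\mathcal Y$ with marginal $\mu$ on $\mathcal X$. The space $(\mathcal X,\rho,\mu)$ is *separable* if some separable Borel set has $\mu$-measure one. The space $(\mathcal X,\rho)$ is *essentially separable* if this holds for every Borel probability measure $\mu$.

The error of a measurable classifier $h$ is $\operatorname{err}(h)=\bar\mu\{(x,y):h(x)\ne y\}$, and the Bayes risk is $R^*=\inf_h\operatorname{err}(h)$. The sample $S_n=(X_i,Y_i)_{i\le n}$ consists of the first $n$ terms of an i.i.d. sequence with law $\bar\mu$. The *empirical error* of $h$ is the fraction of $S_n$ that it misclassifies.

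A *learner* maps each finite sample $s$ to a measurable classifier $\hat h_s$, possibly using an independent random seed. We require only that $\operatorname{err}(\hat h_{S_n})$ be a random variable for every $\bar\mu$ and $n$. This follows from the measurability requirement of [7, Remark 4.10]. By Fubini's theorem, the expected error is

$$
R_n(\bar\mu)=\int\!\cdots\!\int \mathbb E\big[\operatorname{err}(\hat h_{(z_1,\dots,z_n)})\big]\,d\bar\mu(z_n)\cdots d\bar\mu(z_1),\tag{2.1}
$$

where the inner expectation is over the seed. (Product measures may be completed. In that case read expectations over the seed as upper expectations, since we use only their monotonicity, homogeneity and subadditivity.)

The learner is *weakly* Bayes consistent under $\bar\mu$ if $R_n(\bar\mu)\to R^*$, and *strongly* Bayes consistent if $\operatorname{err}(\hat h_{S_n})\to R^*$ almost surely. The strong property implies the weak one by bounded convergence. "Universally" means under every $\bar\mu$.

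A *$\gamma$-net* of a set is a maximal subset whose distinct points are at distance at least $\gamma$. Every point of the set is then at distance less than $\gamma$ from some net point. The *Voronoi partition* with finitely many given centers assigns each point of $\mathcal X$ to its nearest center. Ties are broken by a fixed Borel total order, as in [7], or by sample index. A *1-NN classifier* attaches a label to each center and predicts that label throughout its cell.

## 3. Bayes consistency of OptiNet in separable metric spaces

An *$(\alpha,m)$-compression* of $S_n$, for even $m\le 2n$, is a 1-NN classifier with empirical error at most $\alpha$ that is specified by $m/2$ centers taken from the $X_i$ and $m/2$ labels taken from the $Y_i$. OptiNet chooses among such classifiers by minimizing a bound $Q(n,\alpha,m,\delta)$.

> **Algorithm 1 (OptiNet [7]).** Input: a sample $S_n$ and a confidence parameter $\delta$.
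>
> 1. Let $\Gamma$ consist of $\infty$ and the nonzero distances $\rho(X_i,X_j)$.
> 2. For each $\gamma\in\Gamma$, take a $\gamma$-net of $\{X_1,\dots,X_n\}$ and give each of its Voronoi cells a most frequent sample label in that cell. Let $\alpha_n(\gamma)$ be the resulting empirical error, and let $M_n(\gamma)$ be twice the size of the net.
> 3. Return a classifier from step 2 that minimizes $Q(n,\alpha_n(\gamma),M_n(\gamma),\delta)$.

The choices may be made in any measurable way, for example by building nets greedily in sample order. Each candidate is an $(\alpha_n(\gamma),M_n(\gamma))$-compression. We need two properties of $Q$, named as in [7].

**Q1.** For all $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $(\alpha,m)$-compression $h$ of $S_n$ satisfies $\operatorname{err}(h)\le Q(n,\alpha,m,\delta)$, simultaneously for all $\alpha$ and $m$.

**Q3′.** There are $\delta_n\in(0,1)$ with $\sum_n\delta_n<\infty$ such that, whenever $m_n=o(n)$,
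$$\sup_{\alpha\in[0,1]}\big(Q(n,\alpha,m_n,\delta_n)-\alpha\big)\to0 .$$

The monotonicity property Q2 of [7] is not needed. The default bound for OptiNet is the following one from [7], which we verify in Appendix A.

**Lemma 3.1.** *For $m\le n-2$, put*
$$
a=\frac{n\alpha}{n-m},\qquad u=\frac{m\ln(2en/m)+\ln(2n/\delta)}{n-m},\qquad Q(n,\alpha,m,\delta)=a+\sqrt{8au}+9u .
$$
*For $m>n-2$, let $Q$ take any value at least $1$. Then $Q$ satisfies Q1 and Q3′.*

**Theorem 3.2** ([7, Theorem 3.2]). *Let $(\mathcal X,\rho,\mu)$ be separable and let $Q$ satisfy Q1 and Q3′. Let $h_n$ be the output of OptiNet on $(S_n,\delta_n)$. Then $\operatorname{err}(h_n)\to R^*$ almost surely.*

To begin the proof, fix a real $\gamma>0$ and let $\gamma^+$ be the least element of $\Gamma$ that is at least $\gamma$. No interpoint distance lies in $[\gamma,\gamma^+)$, so the net built at scale $\gamma^+$ is also a $\gamma$-net. Write $\alpha_n(\gamma)=\alpha_n(\gamma^+)$ and $M_n(\gamma)=M_n(\gamma^+)$. By Q1, the Borel–Cantelli lemma and step 3, almost surely

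$$
\operatorname{err}(h_n)\le Q\big(n,\alpha_n(\gamma),M_n(\gamma),\delta_n\big)\quad\text{for all large }n.\tag{3.1}
$$

The next two lemmas control the random arguments of $Q$.

**Lemma 3.3.** *For every $\gamma>0$, almost surely $M_n(\gamma)=o(n)$.*

*Proof.* By separability, countably many open balls of radius $\gamma/2$ cover a set of measure one. Let $U_k$ be the union of the first $k$. Each ball contains at most one net point, so
$$
M_n(\gamma)/2\le k+\#\{i\le n: X_i\notin U_k\}.
$$
The strong law gives $\limsup_n M_n(\gamma)/n\le 2(1-\mu(U_k))$ almost surely. Let $k\to\infty$. ∎

**Lemma 3.4.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, almost surely, $\limsup_n\alpha_n(\gamma)\le R^*+\varepsilon$.*

*Proof.* Take a classifier $f$ with $\operatorname{err}(f)<R^*+\varepsilon/2$. For a Borel probability measure on a metric space, the measure of a Borel set is the supremum of the measures of its closed subsets [1, Theorem 1.1]. So there are closed sets $K_y\subseteq f^{-1}(y)$, only finitely many of them nonempty, whose union has measure greater than $1-\varepsilon/2$. Put
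$$
C_y=\{x\in K_y:\ \rho(x,K_{y'})\ge2\gamma\text{ for all }y'\ne y\},
$$
where $\rho(x,\emptyset)=\infty$. The nonempty $K_y$ are closed, disjoint and finite in number, so $C_y$ increases to $K_y$ as $\gamma\downarrow0$. Fix $\gamma$ with $\mu(\bigcup_y C_y)>1-\varepsilon/2$.

Call an example $(x,y)$ *good* if $x\in C_y$. An example is good whenever $x\in\bigcup_{y'}C_{y'}$ and $f(x)=y$. Hence a random example is good with probability at least $1-R^*-\varepsilon$.

Two sample points in the same Voronoi cell are each at distance less than $\gamma$ from its center, and so at distance less than $2\gamma$ from each other. Thus all good examples in a cell have the same label. The majority label is correct on at least that many examples of the cell. Summing over cells,
$$
\alpha_n(\gamma)\le\frac1n\,\#\{i\le n:(X_i,Y_i)\text{ is not good}\}.
$$
Apply the strong law. ∎

Given $\varepsilon>0$, take $\gamma$ from Lemma 3.4. By Lemma 3.3, on almost every sample path Q3′ applies to the sequence $m_n=M_n(\gamma)$. Then (3.1) gives
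$$
\limsup_n\operatorname{err}(h_n)\le\limsup_n\alpha_n(\gamma)\le R^*+\varepsilon\quad\text{almost surely}.
$$
Since $\operatorname{err}(h_n)\ge R^*$, letting $\varepsilon\to0$ along a sequence proves Theorem 3.2. ∎

## 4. Universal Bayes consistency forces essential separability

Assume now that there are at least two labels, say $0,1\in\mathcal Y$. The following theorem contains [7, Theorems 4.1 and 4.9].

**Theorem 4.1.** *Suppose that $(\mathcal X,\rho)$ is not ES. For every learner there are a distribution $\bar\mu$ on $\mathcal X\times\{0,1\}$ and a measurable classifier $h^*$ such that*
$$\operatorname{err}(h^*)=0\qquad\text{and}\qquad\limsup_n R_n(\bar\mu)>0 .$$

Together with Section 3, this gives the characterization.

**Corollary 4.2.** *For a metric space, the following are equivalent:*

1. *It is essentially separable.*
2. *OptiNet is strongly UBC on it.*
3. *Some learner is weakly UBC on it.*
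4. *Some learner is weakly consistent on it under every binary distribution with $R^*=0$.*

### 4.1 Preliminaries

A *total measure* on a set is a countably additive probability measure defined on all its subsets. It is *non-trivial* if singletons are null, and *two-valued* if it takes only the values $0$ and $1$. Every bounded function is integrable under a total measure. Under a two-valued one, it equals its integral almost everywhere (a.e.).

The metric enters only through the following classical reduction, due to Marczewski and Sikorski [11] and Ulam [16]. It is proved in Appendix B.

**Lemma 4.3.** *If $\mathcal X$ is not ES, there is a set $D\subseteq\mathcal X$ of uncountable cardinality $\kappa$, all of whose subsets are closed, such that:*

*(i) $D$ carries a non-trivial total measure;*

*(ii) under any such measure, a union of fewer than $\kappa$ null sets is null.*

Total measures on $D$ can thus be viewed as Borel measures on $\mathcal X$. We identify $D$ with the set of ordinals below $\kappa$. Each initial segment $\{x:x\le\theta\}$, for $\theta<\kappa$, has fewer than $\kappa$ points. By (ii) it is null under every non-trivial total measure.

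### 4.2 No learner is UBC in a non-ES space

Suppose that Theorem 4.1 fails for some learner. Then $R_n(\bar\mu)\to0$ for every binary distribution $\bar\mu$ that admits an error-free classifier.

For a total measure $\mu$ on $D$, a sample $s$ and a function $f:D\to\{0,1\}$, write
$$
e_\mu(s,f)=\mathbb E\,\mu(\hat h_s\ne f),
$$
the expectation being over the seed. The triangle inequality gives

$$
e_\mu(s,f)+e_\mu(s,g)\ge\mu(f\ne g).\tag{4.1}
$$

We write $(\mathbf x,\mathbf y)$ for the sample with points $\mathbf x\in D^n$ and labels $\mathbf y\in\{0,1\}^n$.

**Lemma 4.4.** *Under this assumption on the learner, $L^1(\mu)$ is separable for every total measure $\mu$ on $D$.*

*Proof.* By monotone convergence, iterated integration against $\mu$, in the order of (2.1), defines a total measure $\mu_n$ on $D^n$. Fix $\varepsilon>0$. Let $H$ be a maximal family of functions $D\to\{0,1\}$ such that $\mu(f\ne g)\ge2\varepsilon$ for distinct $f,g\in H$. For $f\in H$ and $\mathbf y\in\{0,1\}^n$, put
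$$
E_{\mathbf y}(f)=\{\mathbf x\in D^n: e_\mu((\mathbf x,\mathbf y),f)<\varepsilon\}.
$$

When points are drawn from $\mu$ and labeled by $f$, the expected error is eventually below $\varepsilon$. So each $f\in H$ has $\mu_n(E_{\mathbf y}(f))>0$ for some $n$ and $\mathbf y$. For fixed $n$ and $\mathbf y$, the sets $E_{\mathbf y}(f)$ are pairwise disjoint by (4.1), so only countably many have positive measure. There are countably many pairs $(n,\mathbf y)$, and hence $H$ is countable.

By maximality, every indicator function is within $2\varepsilon$ of a member of $H$ in $L^1(\mu)$. As $\varepsilon$ was arbitrary, the indicators form a separable set. Their span is dense in $L^1(\mu)$. ∎

The next lemma does not involve the learner.

**Lemma 4.5.** *Let $\mu$ be a non-trivial total measure on $D$ with $L^1(\mu)$ separable. Then $\mu(\,\cdot\mid A)$ is two-valued for some set $A$ of positive measure.*

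*Proof.* Let $u_1,u_2,\ldots:D\to\mathbb R$ be dense in $L^1(\mu)$. Call a function $D\to[-\infty,\infty]$ *tame* if it equals $\limsup_j u_{k_j}$ everywhere for some sequence of indices $(k_j)$. Every bounded $f$ agrees a.e. with a tame function: choose $\|u_{k_j}-f\|_1\le2^{-j}$.

The map $x\mapsto(u_k(x))_{k\ge1}$ has at most $|\mathbb R|$ fibers, and tame functions are constant on each fiber. If a fiber $A$ has positive measure, then every indicator is a.e. constant on $A$, and we are done.

Suppose instead that all fibers are null. Then $\kappa\le|\mathbb R|$ by Lemma 4.3(ii), so there is a set $T=\{t_\beta:\beta<\kappa\}$ of distinct points of $[0,1]$. We derive a contradiction in three steps.

*(a) A large family.* Let $G$ be a maximal family of tame functions, each $T$-valued a.e., any two of which differ a.e. We claim that $|G|>\kappa$. Otherwise, list $G$ as $(g_\beta)$ with indices $\beta<\kappa$, and choose
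$$
f(x)\in T\setminus\{g_\beta(x):\beta\le x\}\qquad(x\in D).
$$
This is possible because fewer than $\kappa$ values are excluded. Then $f(x)\ne g_\beta(x)$ for all $x\ge\beta$, hence a.e. A tame version of $f$ could be added to $G$, contrary to maximality.

*(b) A typical member.* For $\theta<\kappa$, call $g\in G$ *$\theta$-typical* if there is a non-trivial total measure $\pi_\theta$ on $G$ such that
$$
\pi_\theta\{g'\in G: g'(x)=t_\beta\}>0\quad\text{whenever }x,\beta<\theta\text{ and }g(x)=t_\beta .
$$
Fewer than $\kappa$ members of $G$ fail to be $\theta$-typical. Otherwise, transport $\mu$ by a bijection onto a set $G_0$ of $\kappa$ such members, obtaining a measure on $G$. There are fewer than $\kappa$ sets $\{g':g'(x)=t_\beta\}$ with $x,\beta<\theta$, so the null ones among them have null union. Any member of $G_0$ outside this union is $\theta$-typical, contrary to the choice of $G_0$.

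Thus at most $\kappa\cdot\kappa=\kappa$ members fail for some $\theta$. By (a), there is a $g\in G$ that is $\theta$-typical for all $\theta$. Fix witnesses $\pi_\theta$ for this $g$, and define a non-trivial total measure on $G$ by
$$
\pi(E)=\int\pi_\theta(E)\,d\mu(\theta).
$$
If $g(x)=t_\beta$, then almost every $\theta$ exceeds both $x$ and $\beta$. Since $g$ is $T$-valued a.e., it follows that

$$
\pi\{g':g'(x)=g(x)\}>0\quad\text{for $\mu$-a.e. }x.\tag{4.2}
$$

*(c) Fubini's theorem.* For each $g'\in G$, fix indices with $g'=\limsup_j u_{k_j(g')}$. The formula
$$
g'(x)=\limsup_j\sum_k\mathbf 1[k_j(g')=k]\,u_k(x)
$$
shows that $(g',x)\mapsto g'(x)$ is measurable for the product $\sigma$-algebra $2^G\otimes2^D$. So the set $\{(g',x):g'(x)=g(x)\}$ belongs to that $\sigma$-algebra, and
$$
\int\pi\{g':g'(x)=g(x)\}\,d\mu(x)=\int\mu\{x:g'(x)=g(x)\}\,d\pi(g').
$$
The left side is positive by (4.2). The right side equals $\pi\{g\}=0$, because distinct members of $G$ differ a.e. This is the contradiction. ∎

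**Proof of Theorem 4.1.** Lemmas 4.3–4.5 give a non-trivial *two-valued* total measure on $D$, which we now call $\mu$. We construct a measure $\nu$ that lives on a $\mu$-null set but can replace $\mu$ in the learner's input.

For each $n$ and $\mathbf y\in\{0,1\}^n$, define $F_{\mathbf y}(\mathbf x)=e_\mu((\mathbf x,\mathbf y),0)$ for $\mathbf x\in D^n$, where $0$ is the constant function. Extend $F_{\mathbf y}$ to shorter tuples by integrating out the last variable:
$$
F_{\mathbf y}(\mathbf x)=\int F_{\mathbf y}(\mathbf x,x)\,d\mu(x),\qquad\mathbf x\in D^k,\quad k=n-1,\dots,0.
$$
Since $\mu$ is two-valued, each set $\{x:F_{\mathbf y}(\mathbf x,x)=F_{\mathbf y}(\mathbf x)\}$ has measure one. There are $\kappa$ pairs $(\mathbf x,\mathbf y)$ in all, so we can list these sets as $(A_\beta)_{\beta<\kappa}$.

By recursion on $\alpha<\kappa$, choose
$$
a_\alpha,\,b_\alpha\in\bigcap_{\beta\le\alpha}A_\beta,
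$$
distinct from each other and from all earlier choices. By Lemma 4.3(ii), only a null set of points is unavailable at each stage. The sets $\{a_\alpha:\alpha<\kappa\}$ and $\{b_\alpha:\alpha<\kappa\}$ are disjoint, so one of them is null, say $Z=\{a_\alpha:\alpha<\kappa\}$.

Let $\nu$ be the image of $\mu$ under $\alpha\mapsto a_\alpha$. Then $\nu(Z)=1$. Also $\nu(A_\beta)=1$ for every $\beta$, because $a_\alpha\in A_\beta$ for all $\alpha\ge\beta$. Therefore, whenever $\mathbf x$ is shorter than $\mathbf y$,

$$
\int F_{\mathbf y}(\mathbf x,x)\,d\nu(x)=F_{\mathbf y}(\mathbf x)=\int F_{\mathbf y}(\mathbf x,x)\,d\mu(x).\tag{4.3}
$$

For $i\in\{0,1\}$, define $\bar\mu_i$ as follows. The label $Y$ is a fair coin, and $X$ is drawn from $\mu$ if $Y=i$ and from $\nu$ otherwise. The classifier equal to $1-i$ on $Z$ and to $i$ elsewhere is error-free under $\bar\mu_i$.

Consider the iterated integral of $s\mapsto e_\mu(s,0)$ over $n$ examples from $\bar\mu_i$. Fix the labels and apply (4.3) $n$ times. The result is
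$$
c_n=2^{-n}\sum_{\mathbf y\in\{0,1\}^n}F_{\mathbf y}(\emptyset),
$$
which does not depend on $i$. Under $\bar\mu_i$, every classifier $h$ has error at least $\frac12\mu(h\ne i)$. Moreover, $e_\mu(s,1)\ge1-e_\mu(s,0)$ by (4.1). Hence (2.1) gives
$$
R_n(\bar\mu_0)+R_n(\bar\mu_1)\ge\frac{c_n}2+\frac{1-c_n}2=\frac12\qquad\text{for every }n.
$$
Both terms on the left were assumed to tend to zero. This contradiction proves the theorem. ∎

## 5. Discussion

The proofs isolate the role of each hypothesis. In the consistency argument, apart from ensuring measurability, separability serves only to make nets sublinear in size. The bound on the training error rests on regularity, which every Borel probability measure on a metric space has. In the impossibility argument, the metric serves only to produce the set $D$, and label noise plays no part.

Two intermediate results used in [7] are not recovered, since the characterization does not need them. One is the tail estimate for the minimized bound $Q$, which the strong law replaces. The other is the full Gitik–Shelah bound on the density of $L^1$. Like the original proof, ours takes place in ZFC and does not decide whether non-ES spaces exist.

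## Appendix A. Auxiliary lemma for Section 3

**Proof of Lemma 3.1.** For Q3′, take $\delta_n=(n+1)^{-2}$. If $m_n=o(n)$, then $n/(n-m_n)\to1$, and $u\to0$ because $t\ln(2e/t)\to0$ as $t\downarrow0$. So $Q-\alpha\to0$ uniformly in $\alpha\in[0,1]$.

For Q1, only even $m\le n-2$ need attention. Fix such an $m$. Let $I,J\subseteq\{1,\dots,n\}$ have at most $m/2$ elements each, with $I\ne\emptyset$. Since $\sum_{k\le d}\binom nk\le(en/d)^d$, there are at most $(2en/m)^m$ such pairs.

Define $h_{I,J}$ on the Voronoi partition with centers $(X_i)_{i\in I}$. On each cell it predicts $Y_j$ for the least $j\in J$ with $X_j$ in that cell. If there is no such $j$, it predicts a dummy label, which is always wrong.

Condition on the examples indexed by $I\cup J$, and let $p=\operatorname{err}(h_{I,J})$. Let $\hat p$ be the error rate of $h_{I,J}$ on the first $n-m$ remaining examples. Then $(n-m)\hat p$ is binomial with parameters $n-m$ and $p$, and Chernoff's lower-tail bound gives
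$$
\mathbb P\big[p>\hat p+\sqrt{2pu}\,\big]\le e^{-(n-m)u}=\frac{\delta}{2n}\Big(\frac{2en}m\Big)^{-m}.
$$
By a union bound, with probability at least $1-\delta$ we have $p\le\hat p+\sqrt{2pu}$ for all $m$, $I$ and $J$. Solving this quadratic inequality gives $\sqrt p\le\sqrt{\hat p}+\sqrt{2u}$.

On this event, let $h$ be an $(\alpha,m)$-compression with centers indexed by $I$. Form $J$ by choosing one correctly classified example from each cell that contains one. Then $h_{I,J}$ agrees with $h$ on those cells and predicts the dummy label elsewhere. So it has the same empirical error as $h$, and no smaller true error. In particular $\hat p\le a$, and
$$
\operatorname{err}(h)\le p\le\big(\sqrt a+\sqrt{2u}\big)^2=a+\sqrt{8au}+2u\le Q(n,\alpha,m,\delta).\qquad∎
$$

## Appendix B. Auxiliary lemma for Section 4

**Proof of Lemma 4.3.** Let $\mu_0$ be a Borel probability measure for which $(\mathcal X,\rho,\mu_0)$ is not separable. Given $r>0$, well-order an $r$-net $N$ of $\mathcal X$, and let $c(z)$ be the first $x\in N$ with $\rho(z,x)<r$.

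We first check that $c^{-1}(A)$ is Borel for every $A\subseteq N$, using the shrinking device familiar from the proof of paracompactness [13]. The sets
$$
W_{x,k}=\{z:\ \rho(z,x)\le r-1/k,\ \ \rho(z,x')\ge r\text{ for all }x'\in N\text{ preceding }x\}
$$
are closed, and $c^{-1}(x)=\bigcup_kW_{x,k}$. For fixed $k$, they are at mutual distance at least $1/k$, so any union of them is closed. Thus $c^{-1}(A)=\bigcup_k\bigcup_{x\in A}W_{x,k}$ is Borel, and $\mu_0\circ c^{-1}$ is a total measure on $N$.

Suppose that for every $r=1/j$ this measure were concentrated on a countable set $N_j$. Then $\mu_0$-almost every point would lie in the closure of $\bigcup_jN_j$, which is separable. So for some $r$, the countably many points of positive mass have total mass less than one. Conditioning on their complement gives a non-trivial total measure on $N$.

Among the subsets of $N$ that carry a non-trivial total measure, let $D$ have the least cardinality $\kappa$. It is uncountable by countable additivity. Its subsets are closed because its points are at least $r$ apart. This gives (i).

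For (ii), suppose that fewer than $\kappa$ null sets have a union of positive measure. We may take them to be disjoint and nonempty. Condition on their union, and map each of the sets to one of its own points. The image is a non-trivial total measure on a subset of $N$ with fewer than $\kappa$ points, contrary to the choice of $D$. ∎
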